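# Adaptive Quasi-Bayes under Ordinary Smooth Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kankanala (2023) proved a contraction theorem for quasi-Bayes posteriors on latent distributions, in which every moment restriction in use adds to the rate. We prove a more general theorem that charges a candidate distribution only for the noise it can fit. We apply it to measurement error in $\mathbb R^d$, where the error law is learned from an auxiliary sample and its characteristic function decays like $|t|^{-\zeta}$. With one fixed Dirichlet process mixture of spherical Gaussians and a data-driven cutoff, the quasi-posterior adapts to Sobolev smoothness $p$ at the $L^2$ rate $n^{-p/(2p+2\zeta+d)}$, up to logarithms. The earlier result tuned both the prior and the cutoff. Like that result, ours uses a Gaussian mixture approximation condition, which we verify for light-tailed densities with locally bounded ratios. For light tails and $\zeta\ge 1+d/2$, we also obtain near-minimax Wasserstein rates.

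## 1 Introduction

The distribution of a latent variable is often identified by a continuum of moment restrictions, indexed by frequency. Restrictions at high frequencies carry little signal, and the frequency at which they stop being useful depends on the smoothness of the latent distribution. A researcher does not know this smoothness, yet must decide how many restrictions to use.

Kankanala (2023) proposed combining the restrictions up to a cutoff $T_n$ with a nonparametric prior, to form a quasi-Bayes posterior. He argued that the prior should protect against a poor choice of $T_n$, and his simulations support this. His general contraction theorem, however, pays for the sampling error in all the restrictions. In the measurement error model, it delivers the minimax rate when $T_n$ is matched to the unknown smoothness and the covariance prior is rescaled with $n$. He conjectured that the rescaling is unnecessary.

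This paper studies the same quasi-likelihood and makes three contributions.

First, we generalize the contraction theorem (Theorem 1). Noise that is common to all candidate distributions cancels from the quasi-posterior, and only the part that a candidate can fit enters the rate.

Second, we obtain adaptive rates in the measurement error model, in any dimension, when the unknown error law has a polynomially decaying characteristic function. The prior is a fixed Dirichlet process mixture of spherical Gaussians, and the cutoff is computed from the auxiliary sample.

- Under Kankanala's Gaussian mixture bias condition, the quasi-posterior contracts at near-minimax rates in a range of Sobolev norms (Theorem 2). We also give primitive conditions under which the bias condition holds (Proposition 1).
- If the latent density is a light-tailed Gaussian mixture, the rate is nearly parametric without any rescaling (Theorem 3).
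- If the latent tails are light and the errors have order $\zeta\ge1+d/2$, the Wasserstein rate is near-minimax as well. With a bandwidth prior such as the half-Cauchy, this holds even when the latent variable has no density (Theorem 4).

Third, we prove the inequality that drives Theorems 2 and 3. Let $F$ be a mixture of spherical Gaussians with weights $p_j$, any common variance, and density $f$. Let $R$ be at least a suitable multiple of $(\sum_jp_j^2)^{-1/d}$. If $f_X$ has Sobolev smoothness $p$, then, in the notation of Section 1.2,
$$\|\varphi_F-\varphi_X\|_{\mathbb B(R)}<1\quad\Longrightarrow\quad \|f-f_X\|_{L^2}\le C\big(\|\varphi_F-\varphi_X\|_{\mathbb B(R)}+R^{-p}\big). \tag{1}$$
A mixture with few effective components that fits the low frequencies must therefore fit all frequencies. Since the Dirichlet process favors few components, the bandwidth prior does not need to penalize small values.

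Section 2 describes the procedure. Section 3 gives the general theorem, and Section 4 the results for measurement error. Section 5 concludes. All proofs are in the Appendix.

### 1.1 Related Literature

Quasi-Bayes estimation from moment conditions was developed by Chernozhukov and Hong (2003). The closest work to ours is Kankanala (2023), from which we take the framework, the type of prior and the bias condition.

With a known error law and $d=1$, Donnet et al. (2018) obtain adaptive $L^2$ posterior rates under an inverse-gamma bandwidth prior. Rousseau and Scricciolo (2024) give a multivariate inversion inequality for known errors, and obtain adaptive Wasserstein posterior rates for Laplace errors with $d=1$. Bariletto et al. (2026) prove inverse bounds for mixtures whose common scale is unknown but confined to a compact set.

With an auxiliary error sample, frequentist minimax rates and adaptive estimators are available; see Johannes (2009), Comte and Lacour (2011) and Kappus and Mabon (2014). For Wasserstein and related losses, see Dedecker et al. (2015) and Scricciolo (2026a,b). Our contribution concerns the quasi-posterior. We know of no earlier adaptive contraction rate for a Bayes or quasi-Bayes posterior in this model with unknown errors.

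Several of our tools are classical. The proof of Theorem 1 is an exponential moment argument of the kind used by Barron and Cover (1991) and Zhang (2006). The Fejér kernel estimates behind (1) are positivity arguments associated with Wiener; see Shapiro (1975) and Montgomery (1994). Ma, Wu and Yang (2024) use the related fact that a mixture with few components cannot be flat. Discarding frequencies at which the empirical error characteristic function is small follows Neumann (1997). Other borrowed arguments are credited where they appear.

### 1.2 Notation

We write $|t|$ for the maximum norm, $\|t\|$ for the Euclidean norm, and $\mathbb B(T)=\{|t|\le T\}$. The $L^2$ norms over $\mathbb B(T)$ and its complement are $\|\cdot\|_{\mathbb B(T)}$ and $\|\cdot\|_{>T}$. The Fourier transform of a measure or function $F$ is $\varphi_F$. For $u\in\mathbb R$, let $\|f\|_{\mathbf H^u}=\|(1+|t|)^u\varphi_f\|_{L^2}$. The 1-Wasserstein distance is $\mathbf W_1$.

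We abbreviate "with probability approaching one" to wpa1. Positive constants $c,C$ may change from line to line. They depend only on $d$, the prior and the constants in the conditions in force. Inequalities involving $n$ are asserted for large $n$.

## 2 Models and Procedures

### 2.1 Framework

The law $\mathbb P_Y$ of the observables and the latent distribution $F_X$ satisfy a restriction $\mathcal G(\mathbb P_Y,\varphi_X)(t)=0$ for all $t$. Let $\mathcal G_n(F)=\mathcal G(\mathbb P_{n,Y},\varphi_F)$ be its sample version at a candidate $F$. Given a prior $\nu$ and a cutoff $T_n$, the quasi-posterior of Kankanala (2023) is
$$d\nu(F\mid\mathcal D_n)\propto\exp\Big(-\frac n2\|\mathcal G_n(F)\|_n^2\Big)\,d\nu(F),\qquad \|\cdot\|_n=\|\cdot\|_{\mathbb B(T_n)}. \tag{2}$$
We write $\langle\cdot,\cdot\rangle_n$ for the associated real inner product.

**Example (Measurement Error).** We observe $n$ copies of $W=X+\epsilon\in\mathbb R^d$, with $\epsilon$ independent of $X$, and an auxiliary sample $\epsilon_1^\star,\dots,\epsilon_n^\star$ from $F_\epsilon$. With hats denoting empirical characteristic functions,
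$$\mathcal G_n(F)=\widehat\varphi_W-\widehat\varphi_\epsilon\,\varphi_F. \tag{3}$$

For this model, let $\iota(T)=\inf_{\mathbb B(T)}|\widehat\varphi_\epsilon|$ and define
$$\widehat T_n=\max\{T: n\,\iota(T)^2\ge T^d\log n\},\qquad \widetilde T_n=\max\{T: n\,\iota(T)^2\ge T^{d+1}\}. \tag{4}$$
Both cutoffs are functions of the auxiliary sample alone. The second is more conservative and will need a weaker condition on the errors.

### 2.2 Classes of Priors

Let $\phi_{P,\sigma}=P\star\mathcal N(0,\sigma^2I)$, with characteristic function $\varphi_{P,\sigma}(t)=e^{-\sigma^2\|t\|^2/2}\varphi_P(t)$. In Section 4, $\nu$ is the law of $\phi_{P,\sigma}$ when $\sigma\sim G$ and, independently, $P$ is a Dirichlet process:
$$P=\sum_{j\ge1}p_j\delta_{\mu_j},\qquad p_j=V_j\prod_{i<j}(1-V_i),\qquad V_j\overset{iid}\sim\mathrm{Beta}(1,\beta),\quad\mu_j\overset{iid}\sim\alpha .$$
None of $\alpha,\beta,G$ depends on $n$. We identify $F=\phi_{P,\sigma}$ with the pair $(P,\sigma)$ and write $f$ for its density. The *effective number of components* is $N(P)=1/\sum_jp_j^2$.

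## 3 Theory

### 3.1 Assumptions

In this section the restriction $\mathcal G$, the prior and the cutoff are arbitrary, and the last two may depend on the data. Let $r_n$ be a deterministic sequence with $nr_n^2\to\infty$. Let $\xi_n\in L^2(\mathbb B(T_n))$ be any function that does not depend on $F$, and put
$$U_F=\mathcal G_n(F)-\xi_n .$$
The function $\xi_n$ is used only in the analysis. It may depend on the data and on the true distribution.

**Assumption 1 (Local Sampling Uncertainty).** There is a measurable, possibly data dependent, function $\pi_n\ge0$ such that, wpa1,
$$|\langle\xi_n,U_F\rangle_n|\le\tfrac14\|U_F\|_n^2+\frac{\pi_n(F)}n\quad\text{for $\nu$-almost all }F,\qquad\text{and}\qquad\int e^{2\pi_n}d\nu\le e^{nr_n^2}.$$

The penalty $\pi_n(F)$ bounds what $F$ can gain by fitting noise. For example, if $U_F$ vanishes outside a cube $\mathbb B(R_F)\subseteq\mathbb B(T_n)$, the first inequality holds with $\pi_n(F)=n\|\xi_n\|^2_{\mathbb B(R_F)}$, however large $T_n$ is.

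**Assumption 2 (Local Concentration).** Wpa1, $\nu(\|U_F\|_n\le r_n)\ge e^{-nr_n^2}$.

### 3.2 Contraction

**Theorem 1 (Localized Contraction).** *Under Assumptions 1 and 2, wpa1, for all $x>0$,*
$$\nu\Big(\tfrac n4\|U_F\|_n^2+\pi_n(F)>(4+x)nr_n^2\ \Big|\ \mathcal D_n\Big)\le e^{-xnr_n^2}.$$

Theorem 1 of Kankanala (2023) is the case $\xi_n=0$, $\pi_n=0$. Assumption 1 is then trivial. By the triangle inequality, his three assumptions with rate $\epsilon_n$ imply that, wpa1, $\|\mathcal G_n(F)\|_n\le C\epsilon_n$ on a set of prior mass at least $e^{-Cn\epsilon_n^2}$. This is Assumption 2 with $r_n$ a multiple of $\epsilon_n$.

A nonzero $\xi_n$ can improve the rate by a power of $n$. In model (3), the sampling error over $\mathbb B(T_n)$ has order $(T_n^d/n)^{1/2}$. For errors of order $\zeta$ and $T_n=\widehat T_n$, this is $n^{-\zeta/(2\zeta+d)}$ up to logarithms. We will verify Assumptions 1 and 2 at the same cutoff with $r_n=n^{-(p+\zeta)/(2p+2\zeta+d)}$, up to logarithms.

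## 4 Main Results

From now on we consider model (3) and the prior of Section 2.2.

**Assumption 3 (Prior).** (i) The base measure $\alpha$ has a density bounded below by $ce^{-C\|x\|^2}$, and $\int e^{c_0\|x\|^2}d\alpha<\infty$ for some $c_0>0$. (ii) $G$ has a density $g$ with $g(\sigma)\ge c\exp(-C\sigma^{-d})$ on some interval $(0,\sigma_1]$.

Part (i) holds for finite mixtures of nondegenerate Gaussians. Part (ii) is only a lower bound. It holds for inverse-gamma, log-normal and half-Cauchy priors on $\sigma$.

**Condition 4.1 (Data).** Each of the two samples is i.i.d., and $\mathbb E\|\epsilon\|\le C$. The dependence between the samples is unrestricted.

**Condition 4.2 (Errors and Cutoff).** For some $\zeta\ge0$, $|\varphi_\epsilon(t)|\ge c(1+|t|)^{-\zeta}$ for all $t$. In addition, one of the following holds:

- (I) $T_n=\widehat T_n$, and $|\varphi_\epsilon(t)|\le C(1+|t|)^{-\zeta}$ for all $t$;
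- (II) $T_n=\widetilde T_n$.

Throughout, $\chi\in(0,2]$ is a tail exponent and $\Lambda=d/2+(d+2)/\chi$. Taking $\chi\le 2$ loses no generality, since the conditions below weaken as $\chi$ decreases.

**Condition 4.3 (Tails).** $F_X(|x|>z)\le Ce^{-cz^\chi}$ for all $z>0$.

### 4.1 Smooth Latent Densities

**Condition 4.4 (Gaussian Mixture Bias).** $\|f_X\|_{\mathbf H^p}\le C$. For all small $\sigma$, there is a distribution $P_\sigma$ on $\mathbb B(C(\log\sigma^{-1})^{1/\chi})$ with $\|\varphi_\epsilon(\varphi_X-\varphi_{P_\sigma,\sigma})\|_{L^2}\le C\sigma^{p+\zeta}$.

This is the bias condition of Kankanala (2023), written for spherical covariances.

**Theorem 2 (Adaptive Rates).** *Suppose Assumption 3 and Conditions 4.1, 4.2 and 4.4 hold, with $p>0$ in case (I) and $p>1/2$ in case (II). Let*
$$\sigma_n=\big((\log n)^\Lambda/n\big)^{1/(2p+2\zeta+d)}.$$
*For a large enough constant $D$, the quasi-posterior probability of each of the following events tends to one in probability.*

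*(a) For any fixed $u\in[-\zeta,p]$,*
$$\|f-f_X\|_{\mathbf H^u}\le D\,\sigma_n^{p-u}(\log n)^{\Lambda(u+\zeta)/d}.$$

*(b) If $p>d/2$,*
$$\|f-f_X\|_{L^\infty}\le D\,\sigma_n^{p-d/2}(\log n)^{\Lambda(1/2+\zeta/d)}.$$

*(c) If $\zeta\ge1+d/2$ and Condition 4.3 holds,*
$$\mathbf W_1(F,F_X)\le D\,\sigma_n^{p+1}(\log n)^{\Lambda(\zeta-1)/d+(1+d/2)/\chi}.$$

Part (a) with $u=0$ and part (b) have the same powers of $n$ as Theorem 4 and Corollary 2 of Kankanala (2023). Those results take $T_n\asymp n^{1/(2p+2\zeta+d)}\sqrt{\log n}$ and rescale the prior by a factor that depends on $T_n$ and $\chi$. Here the procedure uses none of $p,\zeta,\chi$. Case (II) needs only his lower bound on $\varphi_\epsilon$ and covers his whole range $p>1/2$. Our power of $\log n$ can be larger than that of the tuned procedure.

The next result reduces Condition 4.4 to properties of $f_X$.

**Proposition 1 (Bias Bounds).** *Suppose $|\varphi_\epsilon(t)|\le C(1+|t|)^{-\zeta}$, $\|f_X\|_{\mathbf H^p}\le C$, and Condition 4.3 holds. Suppose also that, for some $\kappa\ge0$,*
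$$f_X(x+y)\le Cf_X(x)\qquad\text{whenever }|y|\le(1+|x|)^{-\kappa}. \tag{5}$$
*Then Condition 4.4 holds.*

Condition (5) involves no derivatives of $\log f_X$ and allows jumps. It holds for every density that lies between two positive multiples of $e^{-c\|x\|^\chi}$.

**Theorem 3 (Gaussian Mixtures without Scaling).** *Suppose $F_X=F_0\star\mathcal N(0,\Sigma_0)$, where $\Sigma_0$ is positive definite and $F_0(|x|>z)\le Ce^{-cz^\chi}$. Suppose Assumption 3(i) and Conditions 4.1 and 4.2 hold, and $G$ has a density that is bounded away from zero on compact subsets of some $(0,\sigma_1]$. Then, for some $D$,*
$$\nu\big(\|f-f_X\|_{L^2}>Dn^{-1/2}(\log n)^{\Lambda(1/2+\zeta/d)}\mid\mathcal D_n\big)\xrightarrow{\mathbb P}0 .$$

Theorem 3 confirms the conjecture on covariance scaling in the mildly ill-posed case, for spherical covariances and the cutoffs (4).

### 4.2 Latent Distributions without Smoothness

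The same procedure also recovers distributions with atoms or singular parts.

**Theorem 4 (Wasserstein Contraction).** *Suppose Assumption 3(i) and Conditions 4.1, 4.2(I) and 4.3 hold, with $\zeta\ge1+d/2$. Suppose $G((0,\sigma])\ge c\sigma^v$ for some $v>0$ and all small $\sigma$. Then, for some $\omega>0$,*
$$\nu\big(\mathbf W_1(F,F_X)>n^{-1/(2\zeta+d)}(\log n)^\omega\mid\mathcal D_n\big)\xrightarrow{\mathbb P}0 .$$

The half-Cauchy prior meets the requirements of Theorems 2, 3 and 4 simultaneously. For comparison, the Wasserstein theorem of Kankanala (2023) for this model is stated for $d=1$ and gives a logarithmic rate, although it also allows supersmooth errors.

A standard argument, in the tradition of Fan (1991), shows that the powers of $n$ in Theorem 2(a), Theorem 2(c) and Theorem 4 cannot be improved. We make no such claim for Theorem 2(b).

**Proposition 2 (Lower Bounds).** *Fix $p,\zeta\ge0$ and $u\in[-\zeta,p]$. Let $f_0$ be the standard normal density, and consider the densities with $f_0/2\le f_X\le2f_0$ and $\|f_X\|_{\mathbf H^p}\le2\|f_0\|_{\mathbf H^p}$. There is an error law with $|\varphi_\epsilon(t)|\asymp(1+|t|)^{-\zeta}$ for which the following holds, even if that law is known. Over this class, the minimax rate in probability is at least $cn^{-(p-u)/(2p+2\zeta+d)}$ in $\mathbf H^u$, and at least $cn^{-(p+1)/(2p+2\zeta+d)}$ in $\mathbf W_1$.*

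Proposition 1 applies to this class. Our upper bounds hold uniformly over it, since their proofs use only the constants in the conditions.

**Remark 1 (Tuning).** The proof shows that Theorem 2 holds for every cutoff between $\sigma_n^{-1}(\log n)^{1+\Lambda/d}$ and the one in Condition 4.2. Within this range, overshooting the ideal cutoff by a power of $n$ does not affect the rate.

**Remark 2 (Repeated Measurements).** Suppose $Y_k=X+\epsilon_k$ for $k=1,2$, where $X,\epsilon_1,\epsilon_2$ are independent and $\epsilon_2$ is symmetric. Then $W=(Y_1+Y_2)/2$ and $\epsilon^\star=(Y_1-Y_2)/2$ follow model (3). The two samples are dependent, which Condition 4.1 permits. Kankanala (2023) uses this reduction in his simulations.

## 5 Conclusion

Under ordinary smooth measurement error and the conditions above, the quasi-posterior (2) needs neither a cutoff matched to the latent smoothness nor a rescaled prior. The effective number of mixture components controls both the noise that a draw can fit and the roughness of that draw.

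Three cases remain outside our rate results: supersmooth errors, unrestricted covariance matrices when $d\ge2$, and the nonlinear restrictions that arise from asymmetric repeated measurements and multi-factor models. Theorem 1 is available in each case, but we have not verified its assumptions there with a nonzero $\xi_n$.

## References

Bariletto, N., D. Le, A. Rinaldo and N. Ho (2026). Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845.

Barron, A. and T. Cover (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.

Chernozhukov, V. and H. Hong (2003). An MCMC approach to classical estimation. *J. Econometrics* 115.

Comte, F. and C. Lacour (2011). Data-driven density estimation in the presence of additive noise with unknown distribution. *J. R. Stat. Soc. B* 73.

Dedecker, J., A. Fischer and B. Michel (2015). Improved rates for Wasserstein deconvolution with ordinary smooth error in dimension one. *Electron. J. Stat.* 9.

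Donnet, S., V. Rivoirard, J. Rousseau and C. Scricciolo (2018). Posterior concentration rates for empirical Bayes procedures with applications to Dirichlet process mixtures. *Bernoulli* 24.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.

Ghosal, S. and A. van der Vaart (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29.

Johannes, J. (2009). Deconvolution with unknown error distribution. *Ann. Statist.* 37.

Kankanala, S. (2023). Quasi-Bayes in latent variable models. arXiv:2311.06831. (Statements and numbering vary between versions.)

Kappus, J. and G. Mabon (2014). Adaptive density estimation in deconvolution problems with unknown error distribution. *Electron. J. Stat.* 8.

Kruijer, W., J. Rousseau and A. van der Vaart (2010). Adaptive Bayesian density estimation with location-scale mixtures. *Electron. J. Stat.* 4.

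Ma, Y., Y. Wu and P. Yang (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Montgomery, H. (1994). *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis.* AMS.

Muliere, P. and L. Tardella (1998). Approximating distributions of random functionals of Ferguson–Dirichlet priors. *Canad. J. Statist.* 26.

Neumann, M. (1997). On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparametr. Stat.* 7.

Rousseau, J. and C. Scricciolo (2024). Wasserstein convergence in Bayesian and frequentist deconvolution models. *Ann. Statist.* 52.

Scricciolo, C. (2026a). Adaptive minimax-optimal Wasserstein deconvolution with unknown error distributions. As cited in Scricciolo (2026b).

Scricciolo, C. (2026b). Adaptive minimax multivariate $L^1$-deconvolution: harmonic-mean rates under noise filtering, and a 1-Wasserstein equivalence. arXiv:2610.11760.

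Shapiro, H. (1975). Majorant problems for Fourier coefficients. *Quart. J. Math.* 26.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation.* Springer.

Zhang, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inform. Theory* 52.

## Appendix: Proofs

We use the following notation throughout:
$$a=\widehat\varphi_W-\varphi_W,\qquad b=\widehat\varphi_\epsilon-\varphi_\epsilon,\qquad m(P)=\log\int e^{c_0\|x\|^2}dP\ge0,$$
$$\tau(R)=\|\varphi_X\|_{>R},\qquad\bar\tau(R)=\sup_{s\ge1}e^{-s^2/4}\tau(R/s).$$
Both $\tau$ and $\bar\tau$ are nonincreasing. We also fix a smooth even function $\psi:\mathbb R^d\to[0,1]$ that equals one on $\mathbb B(1)$ and vanishes outside $\mathbb B(2)$.

**Lemma 1.** *Let $\|\varphi_X\|_{L^2}\le M$ with $M\ge1$. Let $F=\phi_{P,\sigma}$ with $P$ discrete and $\sigma>0$, and let $R^d\ge4e^dM^2N(P)$. Put $s=\sigma R$ and $\Delta=\|\varphi_F-\varphi_X\|_{\mathbb B(R)}$.*

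*(i) If $s\le1$, then $\Delta\ge1$. If $s>1$, then $\Delta\ge e^{-ds^2/2}-\tau(R/s)$.*

*(ii) If $s>1$, $A\ge2\sqrt d$ and $q\ge0$, then, with $C_q$ depending only on $q$ and $d$,*
$$\|(|t|/R)^q\varphi_F\|_{>AR}\le C_q\,e^{-A^2s^2/16}\big(\Delta+\bar\tau(R)\big).$$

*Proof.* Let $\Phi(t)=\prod_j(1-|t_j|/R)_+$. Its Fourier transform $\varphi_\Phi$ is nonnegative, with $\varphi_\Phi(0)=R^d$. For every $t_0$,
$$\int\Phi(t-t_0)|\varphi_P(t)|^2dt=\iint e^{\mathbf it_0'(x-y)}\varphi_\Phi(x-y)\,dP(x)\,dP(y).$$
The right side is largest at $t_0=0$, where the diagonal $x=y$ alone contributes $R^d/N(P)$. Hence
$$\|\varphi_P\|^2_{\mathbb B(R)}\ge\frac{R^d}{N(P)}\ge4e^dM^2,\qquad\int\Phi(t-t_0)|\varphi_P(t)|^2dt\le\|\varphi_P\|^2_{\mathbb B(R)}. \tag{6}$$

Write $\varphi_P=e^{\sigma^2\|t\|^2/2}\{\varphi_X+(\varphi_F-\varphi_X)\}$. The exponential is at most $e^{d/2}$ on $\mathbb B(R/s)$ and at most $e^{ds^2/2}$ on $\mathbb B(R)$. Therefore
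$$\|\varphi_P\|_{\mathbb B(R)}\le e^{d/2}M+e^{ds^2/2}\big(\Delta+\tau(R/s)\mathbb 1_{s>1}\big).$$
By (6), the first term is at most half the left side. It follows that
$$e^{d/2}\le\tfrac12\|\varphi_P\|_{\mathbb B(R)}\le e^{ds^2/2}\big(\Delta+\tau(R/s)\mathbb 1_{s>1}\big), \tag{7}$$
which gives (i).

The translates $\Phi(\cdot-Rk)$, $k\in\mathbb Z^d$, sum to one. If $t$ lies in the support of the $k$th translate and $|t|>AR$, then $\max(A,|k|-1)\le|t|/R\le|k|+1$. For $s>1$ this gives
$$(|t|/R)^{2q}e^{-\sigma^2\|t\|^2}\le e^{-A^2s^2/2}(|k|+1)^{2q}e^{-(|k|-1)_+^2/2}.$$
Summing over $k$ and using (6) and (7),
$$\|(|t|/R)^q\varphi_F\|_{>AR}\le C_qe^{-A^2s^2/4}\|\varphi_P\|_{\mathbb B(R)}\le 2C_qe^{-(A^2/4-d/2)s^2}\big(\Delta+\tau(R/s)\big).$$
Since $A^2/4-d/2\ge A^2/16+1/4$, part (ii) follows. ∎

If $f_X\in\mathbf H^p$, then $\tau(R)+\bar\tau(R)\le CR^{-p}$. Inequality (1) therefore follows from Lemma 1, applied at $R/A$ with $q=0$.

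**Lemma 2.** *Under Assumption 3(i), $\int e^{m(P)}d\nu<\infty$, and $\int e^{\lambda N(P)}d\nu<\infty$ for every $\lambda>0$.*

*Proof.* The first claim holds because $P$ has mean $\alpha$. For the second, let $J$ be the first $k$ with $p_1+\dots+p_k\ge1/2$. By Cauchy–Schwarz, $N(P)\le4J$. The variables $-\log(1-V_j)$ are i.i.d. exponential with rate $\beta$. Hence $J-1$ is Poisson with mean $\beta\log2$, as observed by Muliere and Tardella (1998), and it has all exponential moments. ∎

**Lemma 3.** *Suppose Assumption 3(i) holds. Let $P^*$ be a distribution on $\mathbb B(L)$, and let $1\le K,L\le n$.*

*(i) We have*
$$\nu\Big(\sup_{\mathbb B(K)}|\varphi_P-\varphi_{P^*}|\le n^{-2}\Big)\ge\exp\big(-C(LK+\log n)^d(L^2+\log n)\big).$$

*(ii) If $L\le C(\log n)^{1/\chi}$ and $2\sqrt{\log n}/n\le\sigma_*\le1$, then*
$$\nu\big(\|\varphi_{P,\sigma}-\varphi_{P^*,\sigma_*}\|_{\mathbb B(n^{1/d})}\le n^{-1}\big)\ge G\big([\sigma_*,(1+n^{-2})\sigma_*]\big)\exp\big(-C\sigma_*^{-d}(\log n)^\Lambda\big).$$

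*Proof.* (i) We match moments, as in Ghosal and van der Vaart (2001). Let $k=\lceil e^2dKL+3\log n\rceil$. By Carathéodory's theorem, some distribution $\sum_{j\le J}w_j\delta_{z_j}$ on $\mathbb B(L)$, with $J\le k^d+1$ and $w_j>0$, has the same moments as $P^*$ of every degree below $k$. By Taylor's formula, the two characteristic functions differ on $\mathbb B(K)$ by at most $2(edKL/k)^k\le2n^{-3}$.

Put $v_j=w_j/\sum_{i\ge j}w_i$, so that $w_j=v_j\prod_{i<j}(1-v_i)$ and $v_J=1$. Let $\delta=n^{-3}J^{-2}$. Consider the event that $|V_j-v_j|\le\delta$ and $|\mu_j-z_j|\le n^{-4}$ for all $j\le J$. On this event,
$$\sum_{j\le J}|p_j-w_j|\le J^2\delta,\qquad\sum_{j>J}p_j\le\delta,$$
and so $\sup_{\mathbb B(K)}|\varphi_P-\varphi_{P^*}|\le Cn^{-3}$. The event has probability at least $(c\,\delta^{\max(\beta,1)}n^{-4d}e^{-CL^2})^J$. Since $\log(1/\delta)\le C\log n$, part (i) follows.

(ii) Apply (i) with $K=2\sqrt{\log n}/\sigma_*$, and take $\sigma$ in the stated interval. Outside $\mathbb B(K)$, both characteristic functions are at most $n^{-2}$ in modulus. Moreover, $e^{-\sigma^2\|t\|^2/2}$ is 1-Lipschitz in $\log\sigma$. Hence the two functions differ by at most $2n^{-2}$ everywhere, and $\mathbb B(n^{1/d})$ has volume $2^dn$. Because $\chi\le2$, we have $(LK+\log n)^d(L^2+\log n)\le C\sigma_*^{-d}(\log n)^\Lambda$. ∎

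**Lemma 4.** *Under Conditions 4.1 and 4.2, the following hold wpa1.*

*(i) On $\mathbb B(\widehat T_n)$ we have $\frac12|\widehat\varphi_\epsilon|\le|\varphi_\epsilon|\le\frac32|\widehat\varphi_\epsilon|$. Moreover,*
$$c(n/\log n)^{1/(2\zeta+d)}\le\widehat T_n\le n^{1/d},\qquad cn^{1/(2\zeta+d+1)}\le\widetilde T_n\le\widehat T_n .$$
*In case (I), also $\widehat T_n\le C(n/\log n)^{1/(2\zeta+d)}$.*

*(ii) If $\|\varphi_X\|_{L^2}\le M$ and $R_n\to\infty$, then $n\|b\varphi_X\|_{L^2}^2\le R_n^d$, and $n\|a\|^2_{\mathbb B(R)}\le CR^d$ for all $R\ge R_n$.*

*Proof.* (i) By Markov's inequality, $b$ is $n$-Lipschitz wpa1. Hoeffding's inequality on a grid of mesh $n^{-2}$ then gives $\sup_{\mathbb B(n^{1/d})}|b|\le C\sqrt{\log n/n}$ wpa1.

On this event, $\iota(T)\ge cT^{-\zeta}$ for $1\le T\le n^{1/(2\zeta+d)}$, because $\zeta/(2\zeta+d)<1/2$. This gives both lower bounds on the cutoffs. We have $\widehat T_n\le n^{1/d}$ because $\iota\le1$, and $\widetilde T_n\le\widehat T_n$ because $\widetilde T_n\ge\log n$.

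On $\mathbb B(\widehat T_n)$, definition (4) gives $|\widehat\varphi_\epsilon|\ge\widehat T_n^{d/2}\sqrt{\log n/n}\ge2|b|$, which proves the comparison with $\varphi_\epsilon$. In case (I) it follows that $\iota(\widehat T_n)\le C\widehat T_n^{-\zeta}$, and (4) yields the last bound.

(ii) The first claim follows from $\mathbb E\,n\|b\varphi_X\|_{L^2}^2\le M^2$ and Markov's inequality.

For the second, let $Z_i(t)=e^{\mathbf it'W_i}-\varphi_W(t)$ and $h_{ij}=\int_{\mathbb B(R)}Z_i\overline{Z_j}$. Then $n\|a\|^2_{\mathbb B(R)}=n^{-1}\sum_{i,j}h_{ij}$, and the diagonal contributes at most $4(2R)^d$. For $i\ne j$, $h_{ij}$ is the degenerate Hoeffding projection of the real kernel $\int_{\mathbb B(R)}e^{\mathbf it'(W_i-W_j)}dt$. Therefore
$$\mathbb E\Big(n^{-1}\sum_{i\ne j}h_{ij}\Big)^2\le2\,\mathbb Eh_{12}^2\le2\iint_{\mathbb B(R)^2}|\varphi_W(t_1-t_2)|^2dt_1dt_2\le2(2R)^dM^2 .$$
By Chebyshev's inequality, $\mathbb P\big(n\|a\|^2_{\mathbb B(R)}>5(2R)^d\big)\le2M^2(2R)^{-d}$. Sum this over $R=2^jR_n$, $j\ge0$, and use monotonicity in $R$. ∎

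**Lemma 5.** *Suppose Condition 4.3 holds, fix $\eta>0$, and let $L$ be a large multiple of $(\log n)^{1/\chi}$. Let $T\ge n^\eta$, $n^{-1/2}\le r\le n^{-\eta}$ and $H^2\ge\log n$. Suppose $F=\phi_{P,\sigma}$ satisfies*
$$\|(1+|t|)^{-\zeta}(\varphi_F-\varphi_X)\|_{\mathbb B(T)}\le r,\qquad m(P)\le H^2 .$$
*Then, for every $S\in[1,\infty]$,*
$$\mathbf W_1(F,F_X)\le C\Big(S^{-1}+L^{1+d/2}\|(1+|t|)^{-1}(\varphi_F-\varphi_X)\|_{\mathbb B(S)}+L^{d/2}Hr\Big).$$

*Proof.* By Kantorovich duality, it suffices to bound $\int h\,d(F-F_X)$ for 1-Lipschitz $h$ with $h(0)=0$. Let $\psi_L=\psi(\cdot/L)$, and split $h=h\psi_L+h(1-\psi_L)$.

The function $h\psi_L$ is $C$-Lipschitz, and $\|h\psi_L\|_{\mathbf H^1}\le CL^{1+d/2}$. Convolving it with the kernel whose Fourier transform is $\psi(2t/S)$ changes it uniformly by at most $C/S$. No convolution is needed when $S=\infty$. Parseval's identity and Cauchy–Schwarz now give the first two terms of the bound.

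For the remaining part, Condition 4.3 gives $\int_{|x|>L}(1+\|x\|)\,dF_X\le n^{-1}$. By Parseval's identity,
$$\int(1-\psi_L)\,dF\le n^{-1}+C\|\psi_L\|_{\mathbf H^\zeta}\,r+C\int_{|t|>LT}|\varphi_\psi|\le CL^{d/2}r,$$
since $\varphi_\psi$ decays faster than any power.

Next, $|\varphi_X|\ge1/2$ on a fixed cube around zero, while $\|\varphi_F\|_{L^2}\le C\sigma^{-d/2}$. As $r\to0$, this forces $\sigma\le C$. Hence $\int e^{c\|x\|^2}dF\le Ce^{H^2}$, and so $\int_{\|x\|>C_1H}\|x\|\,dF\le n^{-1}$ for a large constant $C_1$. We conclude that
$$\int\|x\|(1-\psi_L)\,dF\le C_1H\int(1-\psi_L)\,dF+n^{-1}\le CL^{d/2}Hr. \qquad\blacksquare$$

**Proof of Theorem 1.** The factor $\exp(-n\|\xi_n\|_n^2/2)$ cancels from (2). The quasi-posterior is thus proportional to $\ell\,d\nu$, where $\ell(F)=\exp(-\frac n2\|U_F\|_n^2-n\langle\xi_n,U_F\rangle_n)$. By Assumption 1,
$$e^{-\frac{3n}4\|U_F\|_n^2-\pi_n(F)}\le\ell(F)\le e^{-\frac n4\|U_F\|_n^2+\pi_n(F)}.$$
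Let $\nu_B$ be $\nu$ conditioned on $B=\{\|U_F\|_n\le r_n\}$. Jensen's inequality and the two assumptions give
$$\int\pi_n\,d\nu_B\le\tfrac12\log\int e^{2\pi_n}d\nu_B\le nr_n^2.$$
A second use of Jensen's inequality gives $\int\ell\,d\nu\ge\nu(B)e^{-7nr_n^2/4}\ge e^{-3nr_n^2}$. Consequently,
$$\int e^{\frac n4\|U_F\|_n^2+\pi_n(F)}\,d\nu(F\mid\mathcal D_n)\le e^{3nr_n^2}\int e^{2\pi_n}d\nu\le e^{4nr_n^2}.$$
Markov's inequality completes the proof. ∎

The next lemma applies Theorem 1 to model (3).

**Lemma 6.** *Suppose Assumption 3(i) and Conditions 4.1 and 4.2 hold, except that $T_n$ may be smaller than the cutoff specified there. Let $\|\varphi_X\|_{L^2}\le M$ with $M\ge1$. Suppose $r_n$ and $R_n=(nr_n^2)^{1/d}\ge\log n$ satisfy:*

- *(H1) $\nu\big(\|\varphi_\epsilon(\varphi_F-\varphi_X)\|_{\mathbb B(n^{1/d})}\le Cr_n\big)\ge e^{-Cnr_n^2}$;*
- *(H2) $\|\varphi_W\|_{>R_n}+R_n^{-\zeta}\bar\tau(R_n)\le Cr_n$;*
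- *(H3) $R_n^\zeta r_n+\tau(R_n/\sqrt{\log n})\le n^{-\eta}$ for some $\eta>0$;*
- *(H4) $T_n\ge R_n\log n$ wpa1.*

*Then, wpa1, the quasi-posterior gives mass at least $1-e^{-nr_n^2}$ to the set on which $m(P)\le Cnr_n^2$ and, for all $u\ge-\zeta$,*
$$\|f-f_X\|_{\mathbf H^u}\le C_uR_n^{u+\zeta}r_n+\|(1+|t|)^u\varphi_X\|_{>R_n}. \tag{8}$$

*Proof.* We work on the event where (H4) and the conclusions of Lemma 4 hold, and write $T=T_n$.

**(i) Centering.** Take
$$\xi_n=\widehat\varphi_W-\widehat\varphi_\epsilon\varphi_X\mathbb 1_{\mathbb B(R_n)},\qquad\text{so that}\qquad U_F=\widehat\varphi_\epsilon\big(\varphi_X\mathbb 1_{\mathbb B(R_n)}-\varphi_F\big).$$
Then $\xi_n-a=\varphi_W\mathbb 1_{|t|>R_n}-b\varphi_X\mathbb 1_{\mathbb B(R_n)}$. By Lemma 4 and (H2),
$$\|\xi_n-a\|_n\le Cr_n,\qquad\Big|\,\|U_F\|_n-\|\widehat\varphi_\epsilon(\varphi_F-\varphi_X)\|_n\Big|\le2\|\varphi_W\|_{>R_n}\le Cr_n. \tag{9}$$

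**(ii) The noise that a mixture can fit.** Fix $F=\phi_{P,\sigma}$. Define $R$ by $R^d=\max\{R_n^d,\,4e^dM^2N(P)\}$, and let $s$ and $\Delta$ be as in Lemma 1. We claim that, with $C$ independent of $F$,
$$|\langle a,U_F\rangle_n|\le\tfrac18\|U_F\|_n^2+CR^d/n. \tag{10}$$

In case (I), put $s_0=1$ and $A=2\sqrt d$. In case (II), fix $\eta'>0$ with $d\eta'<\min\{\eta,1/(2\zeta+d+1)\}$, and put $s_0^2=\eta'\log n$ and $A^2=\max(4d,16/\eta')$.

Let $\rho=n\iota(T)^2/T^d$, which is nonincreasing in $T$. By (4), $\rho\ge\log n$ in case (I) and $\rho\ge\widetilde T_n$ in case (II). In both cases $e^{ds_0^2}/\rho\to0$.

If $T\le AR$, then (10) follows from Cauchy–Schwarz and Lemma 4(ii). Suppose then that $AR<T$. By (9),
$$\iota(R)\Delta\le\|U_F\|_n+Cr_n. \tag{11}$$

*First suppose $s\le s_0$.* Then $F$ fits so poorly that its misfit dominates all the noise. Indeed, Lemma 1(i) gives $\Delta\ge\frac12e^{-ds_0^2/2}$. In case (II) this uses $\tau(R/s)\le\tau(R_n/\sqrt{\log n})\le n^{-\eta}$. By Lemma 4(ii) and (11),
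$$\|a\|_n\le C\sqrt{T^d/n}\le C\rho^{-1/2}\iota(R)\le C\big(e^{ds_0^2}/\rho\big)^{1/2}\big(\|U_F\|_n+r_n\big).$$
The prefactor tends to zero and $r_n^2\le R^d/n$, so (10) follows from Cauchy–Schwarz.

*Now suppose $s>s_0$.* Let $\bar\iota=\sup_{R\le|t|\le T}|\widehat\varphi_\epsilon(t)|$ and $\gamma=\bar\iota\,e^{-A^2s_0^2/16}$. We have
$$\gamma\le C\iota(R),\qquad\gamma\,\bar\tau(R)\le Cr_n. \tag{12}$$
In case (I), this follows from $\bar\iota\le CR^{-\zeta}\le C\iota(R)$ and (H2). In case (II), it follows from $\gamma\le n^{-1}$, $\iota(R)\ge n^{-1/2}$ and $\bar\tau\le M$.

For $|t|>AR$ we have $U_F=-\widehat\varphi_\epsilon\varphi_F$. Lemma 1(ii), (11) and (12) therefore give
$$\big\|(|t|/R)^dU_F\mathbb 1_{|t|>AR}\big\|_n\le C\gamma\big(\Delta+\bar\tau(R)\big)\le C\big(\|U_F\|_n+r_n\big).$$
By Lemma 4(ii),
$$\|(R/|t|)^da\|^2_{>R}\le\sum_{j\ge0}2^{-2jd}\|a\|^2_{\mathbb B(2^{j+1}R)}\le CR^d/n.$$
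Apply Cauchy–Schwarz on $\mathbb B(AR)$, and with these weights outside it. This gives
$$|\langle a,U_F\rangle_n|\le C\sqrt{R^d/n}\,\big(\|U_F\|_n+r_n\big),$$
which implies (10).

**(iii) Weak contraction.** By (9) and (10), the first inequality in Assumption 1 holds with
$$\pi_n(F)=C\big(nr_n^2+N(P)\big)+\tfrac14m(P).$$
Lemma 2 and Cauchy–Schwarz give $\int e^{2\pi_n}d\nu\le e^{Cnr_n^2}$. Hypothesis (H1), Lemma 4(i) and (9) give $\nu(\|U_F\|_n\le Cr_n)\ge e^{-Cnr_n^2}$.

Theorem 1 thus applies with a multiple of $r_n$. Using (9) again, with quasi-posterior probability at least $1-e^{-nr_n^2}$,
$$\|\varphi_\epsilon(\varphi_F-\varphi_X)\|_n\le Cr_n,\qquad N(P)+m(P)\le CR_n^d. \tag{13}$$

**(iv) Strong contraction.** Let $F$ satisfy (13). Lemma 1 applies with $R=C_1R_n$ for a large constant $C_1$, and $AR\le T$ by (H4). For $u\ge-\zeta$, the lower bound on $|\varphi_\epsilon|$ gives
$$\|(1+|t|)^u(\varphi_F-\varphi_X)\|_{\mathbb B(AR)}\le C_uR_n^{u+\zeta}r_n .$$
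Taking $u=0$ and using (H3) shows that $\Delta\le CR_n^\zeta r_n<1$. Hence $s>1$ by Lemma 1(i). Lemma 1(ii) with $q=\max(u,0)$, together with (H2), now gives
$$\|(1+|t|)^u\varphi_F\|_{>AR}\le C_uR_n^u\big(\Delta+\bar\tau(R_n)\big)\le C_uR_n^{u+\zeta}r_n .$$
The last two displays imply (8). ∎

**Proof of Theorem 2.** Let $r_n=\sigma_n^{p+\zeta}$. Then $nr_n^2=\sigma_n^{-d}(\log n)^\Lambda$ and $R_n=\sigma_n^{-1}(\log n)^{\Lambda/d}$, where $\Lambda/d\ge1+1/d$. We check the hypotheses of Lemma 6.

Hypothesis (H1) follows from Condition 4.4, Lemma 3(ii) with $(P^*,\sigma_*)=(P_{\sigma_n},\sigma_n)$, and Assumption 3(ii). Since $\sigma_nR_n\ge\log n$, Condition 4.4 also gives
$$\|\varphi_W\|_{>R_n}\le Cr_n+\|e^{-\sigma_n^2\|t\|^2/2}\|_{>R_n}\le Cr_n.$$
Together with $\tau(R)+\bar\tau(R)\le CR^{-p}$ and $R_n^{-p-\zeta}\le r_n$, this yields (H2). Hypothesis (H3) holds because both of its terms are at most $\sigma_n^p$ times a power of $\log n$. Hypothesis (H4) follows from Lemma 4(i), as $p>0$ in case (I) and $p>1/2$ in case (II).

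For $u\in[-\zeta,p]$, the last term in (8) is at most $CR_n^{u-p}\le CR_n^{u+\zeta}r_n$. Hence $\|f-f_X\|_{\mathbf H^u}\le CR_n^{u+\zeta}r_n$, which is (a).

For (b), Fourier inversion and Cauchy–Schwarz, inside and outside $\mathbb B(R_n)$, give
$$\|f-f_X\|_{L^\infty}\le CR_n^{d/2}\|f-f_X\|_{\mathbf H^0}+CR_n^{d/2-p}\|f-f_X\|_{\mathbf H^p}\le CR_n^{d/2+\zeta}r_n .$$

For (c), apply Lemma 5 with $T=n$, $S=\infty$, $r=Cr_n$ and $H^2=CR_n^d$, using (a) at $u=-\zeta$ and $u=-1$. This gives
$$\mathbf W_1(F,F_X)\le CL^{1+d/2}\big(R_n^{\zeta-1}+R_n^{d/2}\big)r_n.$$
Since $\zeta-1\ge d/2$, part (c) follows. ∎

**Proof of Proposition 1.** We correct the mixing density for the Gaussian smoothing, an idea used by Kruijer et al. (2010) and, in deconvolution, by Rousseau and Scricciolo (2024). Restricting the correction to frequencies well below $1/\sigma$ keeps it smaller than $f_X$.

For $\theta\in(0,1)$, let $h=\sigma/\theta$. Let $k$ be the real function with Fourier transform $\psi(ht)(e^{\sigma^2\|t\|^2/2}-1)$. Each derivative of $\psi(t)(e^{\theta^2\|t\|^2/2}-1)$ is $O(\theta^2)$. Hence, for every $j$,
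$$|k(x)|\le C_j\theta^2h^{-d}(1+|x|/h)^{-j}. \tag{14}$$
The function $q=f_X+k\star f_X$ integrates to one, and
$$\varphi_X-e^{-\sigma^2\|t\|^2/2}\varphi_q=\varphi_X\big(1-e^{-\sigma^2\|t\|^2/2}\big)\big(1-\psi(ht)\big).$$
The right side vanishes on $\mathbb B(1/h)$. After multiplication by $\varphi_\epsilon$, its $L^2$ norm is therefore at most $Ch^{p+\zeta}$.

It remains to replace $q$ by a probability density on a cube. Let $L=C_1(\log\sigma^{-1})^{1/\chi}$, $l=(1+L)^{-\kappa}$ and $j_0=p+\zeta+d$. For $|x|\le L$, split the convolution at $|y|=l$. By (5) and (14),
$$|k\star f_X(x)|\le C\theta^2f_X(x)+C_jh^{-d}(h/l)^j .$$
Fix $\theta$ with $C\theta^2\le1$, and take $j$ large. Then the negative part of $q$ has integral $O(\sigma^{j_0})$ over $\mathbb B(L)$. For large $C_1$, Condition 4.3 and (14) also give
$$\int_{|x|>L}|q|\le(1+\|k\|_{L^1})F_X(|x|>L/2)+\int_{|y|>L/2}|k|=O(\sigma^{j_0}).$$
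Let $P_\sigma$ have density proportional to $q_+\mathbb 1_{\mathbb B(L)}$. This density is within $O(\sigma^{j_0})$ of $q$ in $L^1$, so
$$\|e^{-\sigma^2\|t\|^2/2}(\varphi_q-\varphi_{P_\sigma})\|_{L^2}\le C\sigma^{j_0-d/2}\le C\sigma^{p+\zeta}.\qquad\blacksquare$$

**Proof of Theorem 3.** Fix $\sigma_*\le\min(1,\sigma_1/2)$ with $\sigma_*^2\le\lambda_{\min}(\Sigma_0)$. Then $F_X=\phi_{Q,\sigma_*}$, where $Q=F_0\star\mathcal N(0,\Sigma_0-\sigma_*^2I)$. Since $\chi\le2$, $Q$ has the same form of tail bound as $F_0$. Let $P^*$ be $Q$ conditioned on $\mathbb B(C(\log n)^{1/\chi})$. For large $C$, we have $\|\varphi_X-\varphi_{P^*,\sigma_*}\|_{L^2}\le n^{-1}$.

Lemma 3(ii) now gives (H1) with $r_n^2=(\log n)^\Lambda/n$. The corresponding $R_n=(\log n)^{\Lambda/d}$ is at least $(\log n)^{1+1/d}$. We have $\tau(R)\le Ce^{-cR^2}$, and hence $\bar\tau(R)\le Ce^{-cR}$. These bounds give (H2) and (H3), and Lemma 4(i) gives (H4). The result is (8) with $u=0$. ∎

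**Proof of Theorem 4.** Let $T_*=(n/\log n)^{1/(2\zeta+d)}$ and $nr_n^2=T_*^d(\log n)^{(d+2)/\chi}$. Then $r_n$ equals $T_*^{-\zeta}$ times a power of $\log n$. By Lemma 4(i), $cT_*\le T_n\le K:=CT_*$ wpa1. Since $\mathbb E|a-b\varphi_X|^2\le4/n$ pointwise, Markov's inequality gives $\|\mathcal G_n(F_X)\|_{\mathbb B(K)}\le r_n$ wpa1.

Let $P^*$ be $F_X$ conditioned on $\mathbb B(L)$, with $L$ a large multiple of $(\log n)^{1/\chi}$. Intersect the event in Lemma 3(i) with $\{\sigma\le n^{-3}\}$. The intersection has prior mass at least $e^{-Cnr_n^2}$. On it, $\sup_{\mathbb B(K)}|\varphi_F-\varphi_X|\le Cn^{-2}$, and so $\|\mathcal G_n(F)\|_n\le2r_n$.

Apply Theorem 1 with $\xi_n=0$, $\pi_n=m(P)/2$ and a multiple of $r_n$. Together with Lemma 4(i), it shows that the quasi-posterior concentrates on the set where
$$\|\varphi_\epsilon(\varphi_F-\varphi_X)\|_n\le Cr_n,\qquad m(P)\le Cnr_n^2 .$$
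On this set, Lemma 5 with $S=T=T_n$ gives
$$\mathbf W_1(F,F_X)\le C\big(T_*^{-1}+L^{1+d/2}T_*^{\zeta-1}r_n+L^{d/2}(nr_n^2)^{1/2}r_n\big).$$
Since $\zeta\ge1+d/2$, each term is at most $T_*^{-1}$ times a power of $\log n$. ∎

**Proof of Proposition 2.** If $\zeta=0$, take $\epsilon=0$. Otherwise, multiply the density with characteristic function $(1+\|t\|^2)^{-\zeta/2}$ by $\psi\star\psi$ and normalize. The resulting law has compact support. Its characteristic function is the convolution of $(1+\|t\|^2)^{-\zeta/2}$ with a nonnegative Schwartz function, and so has order $(1+|t|)^{-\zeta}$.

Fix an integer $j$ with $2j\ge\max(p,\zeta,1)$. Let $w_0\ne0$ be smooth with compact support in $(0,1)^d$, and let $w$ be its $j$-fold Laplacian. For an integer $K\asymp n^{1/(2p+2\zeta+d)}$, a small $\gamma>0$, and coefficients $\theta_k\in\{-1,0,1\}$, put
$$g_\theta(x)=\gamma K^{-p}\sum_{k\in\{0,\dots,K-1\}^d}\theta_k\,w(Kx-k).$$
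We have $\|g_\theta\|_{\mathbf H^v}\le C\gamma K^{v-p}$ for $|v|\le2j$. At $v=\pm2j$ this follows from the disjoint supports and the definition of $w$, and in between from Hölder's inequality. For small $\gamma$, each $f_\theta=f_0+g_\theta$ therefore belongs to the class.

The function $g_\theta\star F_\epsilon$ is supported in a fixed compact set, on which $f_0\star F_\epsilon\ge c$. Bounding the Kullback–Leibler divergence by the chi-square divergence gives
$$n\,\mathrm{KL}(f_\theta\star F_\epsilon,\,f_0\star F_\epsilon)\le Cn\|g_\theta\|^2_{\mathbf H^{-\zeta}}\le C\gamma^2K^d.$$

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are more than $2^{K^d/8}$ binary vectors $\theta$, including zero, at mutual Hamming distance at least $K^d/8$. For any two of them, the difference $g=f_\theta-f_{\theta'}$ satisfies $\|g\|_{L^2}^2\ge c\gamma^2K^{-2p}$ and $\mathrm{Lip}(g)\le C\gamma K^{1-p}$. By duality,
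$$\|g\|_{L^2}^2\le C\|g\|_{\mathbf H^u}\|g\|_{\mathbf H^{-u}},\qquad\|g\|_{L^2}^2\le\mathrm{Lip}(g)\,\mathbf W_1(f_\theta,f_{\theta'}).$$
The hypotheses are thus separated by $c\gamma K^{u-p}$ in $\mathbf H^u$ and by $c\gamma K^{-p-1}$ in $\mathbf W_1$.

For small $\gamma$, the divergences above are at most one tenth of the logarithm of the number of nonzero hypotheses. Theorem 2.5 of Tsybakov (2009) then states that every estimator errs by at least half the separation, under some hypothesis, with probability bounded away from zero. ∎
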